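\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\renewcommand{\hat}{\widehat}

\title{An Elementary Proof of the Risk Bound for Estimation of a\\
Low Rank Matrix Valued Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $m\times m$ Hermitian matrix valued function on $[0,1]$ of
H\"older smoothness $\beta$, such that $A$ and its derivatives have rank at most
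$r$. Zhou (2018) showed that, from $n$ noisy entries observed at random times, a
nuclear norm penalized local polynomial estimator recovers $A(t_0)$ with mean
squared entrywise error of order $(mr\log n/n)^{2\beta/(2\beta+1)}$, with
probability at least $1-n^{-mr}$. We give a short proof of this theorem for the
same estimator, tuning parameters and confidence level. The proof is a single
Chernoff bound on a single sphere. One lemma, proved here by a brief induction
on the sample size, takes the place of Talagrand's concentration inequality,
symmetrization and contraction. No peeling, cone condition or subdifferential
calculus is needed, and the only non-elementary result quoted is the
Golden--Thompson inequality. The bound on the integrated risk follows as well.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\HH_m$ be the space of $m\times m$ Hermitian matrices, and suppose that a
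function $A:[0,1]\to\HH_m$ is observed one noisy entry at a time. The data are
i.i.d.\ triplets $(\tau_j,X_j,Y_j)$ with
\begin{equation}\label{model}
\EE(Y_j\mid\tau_j,X_j)=\langle A(\tau_j),X_j\rangle,\qquad j=1,\dots,n,
\end{equation}
where $\tau_j$ is a uniform random time, $X_j$ selects a uniform random entry,
and $Y_j$ is bounded. For constant $A$ this is noisy matrix completion, see
\cite{KLT,NW,Klopp}. Other time dependent models are studied in \cite{XD,CYY}.

Zhou \cite{Zhou} estimates $A$ near a point $t_0$ by local polynomial least
squares with a nuclear norm penalty. The main theorem of that paper
\cite[Theorem 3.1]{Zhou} says that, for smoothness $\beta$ and rank $r$, the
resulting estimator $\hat S^h$ satisfies
\begin{equation}\label{rate}
m^{-2}\big\|\hat S^h(t_0)-A(t_0)\big\|_2^2
\le C\Big(\frac{mr\log n}{n}\Big)^{\frac{2\beta}{2\beta+1}}
\quad\text{with probability at least }1-n^{-mr}.
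\end{equation}
There are two obstacles to proving this. First, most entries may be unobserved,
so the empirical quadratic loss may be degenerate. The short argument of
\cite{KLT} avoids this by changing the estimator. Second, the penalty level does
not grow with the confidence level. The matrix Bernstein inequality shows that
the penalty dominates the noise only outside an event of probability polynomial
in $1/m$, which is far larger than $n^{-mr}$.

The proof in \cite{Zhou} overcomes both by adapting the oracle inequality of
Koltchinskii \cite{Kol}. Three families of localized suprema are bounded by
Talagrand's inequality \cite{Tal,Bou}, symmetrization, contraction and the
matrix Bernstein inequality. The bounds are made uniform over dyadic grids of
radii, and are combined in a case analysis involving a cone and the
subdifferential of the nuclear norm. For constant $A$, the arguments of
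\cite{NW,Klopp,ACL} also rely on concentration of suprema and on peeling. It is
known that convexity can replace peeling \cite{vdG,LM}, but a supremum still has
to be controlled with high probability. Kanade, Rebeschini and
Va\v{s}kevi\v{c}ius \cite{KRV} control such suprema without Talagrand's
inequality. They apply symmetrization and contraction to a Laplace transform, as
in \cite{LR}, and then use an exponential Efron--Stein inequality.

The contribution of the present paper is a proof of \eqref{rate} that uses no
theorem on empirical processes. It rests on the inequality
\begin{equation}\label{key}
\log\EE\exp\max_{\theta}\Big\{c_\theta+\sum_{j=1}^n g_\theta(Z_j)\Big\}
\le n\max_\theta\log\EE e^{g_\theta(Z)}
+\EE\max_\theta\Big\{c_\theta+4\sum_{j=1}^n\sigma_ju_\theta(Z_j)\Big\}.
\end{equation}
Here the $Z_j$ are i.i.d., the $\sigma_j$ are random signs, $|g_\theta|\le1/3$,
and the increments of $g$ in $\theta$ are dominated by those of $u$. Allowing an
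arbitrary offset $c_\theta$ has two benefits. In the proof of \eqref{key}, the
offset absorbs all observations but one, and the case $n=1$ takes a few lines.
In the application, the offset is the penalty, which cancels the Rademacher term
directly. So the nuclear norm of the error never has to be localized.

The remaining ingredients are known, and we include their short proofs. They are
the rescaling of the error by convexity \cite{vdG,LM}, the splitting of the
nuclear norm from \cite{RFP}, and the trace exponential method of Ahlswede and
Winter \cite{AW}. Remark \ref{rem:credit} describes the precursors of
\eqref{key}.

Section \ref{sec:prelim} fixes the setting. In section \ref{sec:local} we state
\eqref{rate} precisely, in a form that is uniform over the smoothing window. In
section \ref{sec:global} we state the resulting bound on the integrated risk
\cite[Theorem 4.1]{Zhou}. The proofs are in section \ref{sec:proofs}. We do not
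revisit the lower bounds, the kernel estimator or the model selection procedure
of \cite{Zhou}.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of \cite{Zhou} and two facts about matrices.

\subsection{Notations}

For $B,B'\in\HH_d$ put $\langle B,B'\rangle=\tr(BB')$. We write $\|B\|_1$,
$\|B\|_2$ and $\|B\|$ for the nuclear, Frobenius and operator norms, and
$|B|_\infty=\max_{k,j}|B_{kj}|$. The variables $\sigma,\sigma_1,\sigma_2,\dots$
are independent uniform signs, independent of everything else. The
Golden--Thompson inequality \cite{Golden,Thompson} states that
\begin{equation}\label{GT}
\tr e^{B+B'}\le\tr\big(e^Be^{B'}\big),\qquad B,B'\in\HH_d.
\end{equation}
If $S,\Delta\in\HH_d$ and $\rank S\le s$, then
\begin{equation}\label{nuclear}
\|S\|_1-\|S+\Delta\|_1\le3\sqrt s\,\|\Delta\|_2-\|\Delta\|_1.
\end{equation}
Indeed, let $P$ be the orthogonal projector onto $\ker S$. The matrix
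$\Delta_0=\Delta-P\Delta P$ has rank at most $2s$ and
$\|\Delta_0\|_2\le\|\Delta\|_2$, so $\|\Delta_0\|_1\le\sqrt{2s}\,\|\Delta\|_2$.
Since $S$ and $P\Delta P$ act on orthogonal subspaces,
\[
\|S+\Delta\|_1\ge\|S\|_1+\|P\Delta P\|_1-\|\Delta_0\|_1
\ge\|S\|_1+\|\Delta\|_1-2\|\Delta_0\|_1 .
\]

\subsection{Matrix completion with bounded response}\label{sec:setting}

Let $\mathcal X$ be the orthonormal basis of $\HH_m$ formed by the $m^2$ matrices
\[
e_ke_k^*\quad(1\le k\le m),\qquad
\tfrac1{\sqrt2}(e_ke_j^*+e_je_k^*),\quad
\tfrac{\mathrm i}{\sqrt2}(e_ke_j^*-e_je_k^*)\quad(1\le k<j\le m).
\]
The observations $Z_j=(\tau_j,X_j,Y_j)$ are independent copies of
$Z=(\tau,X,Y)$ and satisfy \eqref{model}. The variables $\tau$ and $X$ are
independent and uniform on $[0,1]$ and $\mathcal X$, and $|Y|\le a$ almost
surely. Direct computation gives $\|X\|\le1$ and, for $B\in\HH_m$,
\begin{equation}\label{basis}
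\EE X^2=\frac Im,\qquad
\EE\langle B,X\rangle^2=\frac{\|B\|_2^2}{m^2},\qquad
|B|_\infty\le\max_{E\in\mathcal X}|\langle B,E\rangle|\le\sqrt2\,|B|_\infty .
\end{equation}

\subsection{Smoothness and rank}

Fix $\beta,L>0$ and integers $r\ge1$, $n\ge2$. Put $\ell=\lfloor\beta\rfloor$.

\begin{dfn}
The class $\mathcal A(\beta,L,r)$ consists of the $\ell$ times differentiable
functions $A:[0,1]\to\HH_m$ such that, for all $t,t'\in[0,1]$,
\[
\big|A^{(\ell)}(t)-A^{(\ell)}(t')\big|_\infty\le L|t-t'|^{\beta-\ell},
\qquad \rank A^{(k)}(t)\le r\quad(0\le k\le\ell).
\]
\end{dfn}

These are assumptions A4 and A3 of \cite{Zhou}. Its further assumptions A1 and
A2, which bound $A$ and its derivatives, need not be imposed. The bound
$|A(t)|_\infty\le a$ for all $t$ already follows from \eqref{model},
\eqref{basis} and the continuity of $A$.

\section{The Local Polynomial Lasso Estimator}\label{sec:local}

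Let $K\ge0$ be a bounded weight function supported in $[-1,1]$, with mass
$\mu=\int K>0$. Let $p_0,\dots,p_\ell$ be its orthonormal polynomials, so that
$\deg p_i=i$ and $\int Kp_ip_j=\delta_{ij}$. Define the matrix
$T=(T_{ij})_{0\le i,j\le\ell}$ by $v^i/i!=\sum_jT_{ij}p_j(v)$, and put
\[
\Phi=\max_i\|\sqrt Kp_i\|_\infty,\qquad
R=R(T)=\max_j\sum_i|T_{ij}|,\qquad
\Lambda=\max_{|v|\le1}\Big(\sum_ip_i(v)^2\Big)^{1/2}.
\]
We have $p_0^2=1/\mu$ and $|T_{00}|=\sqrt\mu$. The Cauchy--Schwarz inequality
gives $\int K|p_j|\le\sqrt\mu$, and so $|T_{ij}|\le\sqrt\mu/i!$. Therefore
\begin{equation}\label{R}
\sqrt\mu\le R\le e\sqrt\mu,\qquad \sqrt K\le\sqrt\mu\,\Phi\le R\Phi .
\end{equation}
The number $\Lambda$ depends only on $K$ and $\ell$. The appendix checks that it
is bounded in terms of $\Phi$, $\ell$ and $\mu$.

Put $d=(\ell+1)m$. Let $\DD\subset\HH_d$ be the set of block diagonal matrices
$S=\Diag[S_0,\dots,S_\ell]$ with $S_i\in\HH_m$ and $|S|_\infty\le Ra$. Given
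$t_0$, a bandwidth $h$ and a penalty level $\varepsilon$, let $\hat S^h$ be any
minimizer over $\DD$ of the convex function
\begin{equation}\label{objective}
F(S)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{\tau_j-t_0}h\Big)
\Big(Y_j-\Big\langle\sum_{i=0}^\ell S_i\,p_i\Big(\frac{\tau_j-t_0}h\Big),
X_j\Big\rangle\Big)^2+\varepsilon\|S\|_1 .
\end{equation}
For $|t-t_0|\le h$, the estimate of $A(t)$ is
$\hat S^h(t)=\sum_i\hat S_i^h\,p_i((t-t_0)/h)$.

The following theorem contains \cite[Theorem 3.1]{Zhou}, which is the bound at
$t=t_0$. It is proved in section \ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
In the setting of section \ref{sec:setting}, let $A\in\mathcal A(\beta,L,r)$.
Fix numbers $C_1>0$ and $D\ge600\sqrt\mu$, put $\bar\ell=\max(\ell,1)$, and take
\begin{equation}\label{tuning}
h=\hat h_n=C_1\Big(\frac{\bar\ell^{\,3}(\ell!)^2\Phi^2R^2a^2\,mr\log n}{L^2n}
\Big)^{\frac1{2\beta+1}},\qquad
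\varepsilon=D\bar\ell a\Phi\sqrt{\frac{\log2m}{nmh}} .
\end{equation}
If $h\le t_0\le1-h$, then with probability at least $1-n^{-mr}$,
\begin{equation}\label{mainbound}
\sup_{|t-t_0|\le h}\frac1{m^2}\big\|\hat S^h(t)-A(t)\big\|_2^2
\le C\Big(\frac{mr\log n}{n}\Big)^{\frac{2\beta}{2\beta+1}} .
\end{equation}
The constant $C$ depends only on $a,\Phi,\ell,L$ and the fixed numbers
$C_1,D,\mu$.
\end{theorem}

\begin{remark}
If $\int K=1$, one may take $C_1=1$ and $D=600$, and then $C=C(a,\Phi,\ell,L)$.
The scale of $K$ is not specified in \cite{Zhou}, and the constants there must
also be read with $\mu$ fixed. For $D$, this is visible in
\cite[Lemma 1]{Zhou}, where the condition on $\varepsilon$ carries the factor
$R\asymp\sqrt\mu$. For $C$ it is unavoidable. Multiplying $K$ by a factor that
tends to zero leaves $\Phi$ unchanged and sends $\hat h_n$ to zero, so that, with
probability tending to one, the window contains no data and $\hat S^h=0$.
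\end{remark}

\begin{remark}
For $\ell\ge1$, the parameters \eqref{tuning} are those of \cite{Zhou}. For
$\ell=0$ the formulas there give $h=0$, which is why we write $\bar\ell$.
\end{remark}

\section{A Global Estimator and Its Integrated Risk}\label{sec:global}

As in \cite[section 4.1]{Zhou}, local estimators on adjacent windows can be
joined. Take $K=\mathbf 1_{[-1,1]}$ and suppose that $\hat h_n\le1/2$, as Theorem
\ref{thm:main} also requires. We round the bandwidth so that the windows tile
$(0,1]$ exactly. Let $M$ be the least even integer with $M\ge1/\hat h_n$, put
$h=1/M$, and define $\varepsilon$ by \eqref{tuning} with this $h$. For
$1\le k\le M/2$, let $\hat A$ agree on $((2k-2)h,2kh]$ with the local estimator
centered at $t_0=(2k-1)h$. The next theorem is proved in section
\ref{sec:proofglobal}.

\begin{theorem}\label{thm:global}
Under the conditions of Theorem \ref{thm:main}, with probability at least
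$1-n^{-mr}$,
\[
\frac1{m^2}\int_0^1\big\|\hat A(t)-A(t)\big\|_2^2\,dt
\le\sup_{0<t\le1}\frac1{m^2}\big\|\hat A(t)-A(t)\big\|_2^2
\le C\Big(\frac{mr\log n}{n}\Big)^{\frac{2\beta}{2\beta+1}},
\]
where $C$ depends only on $a,\Phi,\ell,L$ and the fixed numbers $C_1,D$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We use two lemmas, which are proved in sections \ref{sec:proofkey} and
\ref{sec:proofmatrix}.

\begin{lemma}\label{lem:key}
Let $Z_1,\dots,Z_n$ be independent copies of a random variable $Z$, and let
$\Theta$ be a nonempty compact metric space. Let $g_\theta(z)$ and $u_\theta(z)$
be uniformly bounded real functions, measurable in $z$ and continuous in
$\theta\in\Theta$, such that
\[
|g_\theta(z)|\le\tfrac13,\qquad
|g_\theta(z)-g_{\theta'}(z)|\le|u_\theta(z)-u_{\theta'}(z)|
\qquad\text{for all }\theta,\theta',z.
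\]
Put $\psi=\max_\theta\log\EE e^{g_\theta(Z)}$. Then for every continuous real
function $c$ on $\Theta$,
\[
\log\EE\exp\max_{\theta}\Big\{c_\theta+\sum_{j=1}^n g_\theta(Z_j)\Big\}
\le n\psi+\EE\max_\theta\Big\{c_\theta+4\sum_{j=1}^n\sigma_ju_\theta(Z_j)\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:matrix}
Put $\gamma=\sqrt{\log(2d)/(nm)}$. Let $V_1,\dots,V_n$ be independent copies of
a random matrix $V\in\HH_d$ with $\EE V^2=I/m$ and $m\gamma\|V\|\le1$. Then
$\Xi=n^{-1}\sum_j\sigma_jV_j$ satisfies $\EE(\|\Xi\|-3\gamma)_+\le\gamma/d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Steps 1--4, the numbers $h>0$ and $\eta>0$ are arbitrary, subject to
$h\le t_0\le1-h$. Put
\[
s=(\ell+1)^2r,\qquad b=\frac{3aR\Phi}{\sqrt h},\qquad
\delta=8RLh^\beta+8m\varepsilon\sqrt s+6b\sqrt{\eta/n}.
\]
About the penalty level we assume only that $\varepsilon\ge48b\gamma$, with
$\gamma$ as in Lemma \ref{lem:matrix}.

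\medskip\noindent\emph{Step 1: a low rank point of $\DD$.}
For $|v|\le1$, each entry of the Taylor polynomial
$Q_0(v)=\sum_{k\le\ell}A^{(k)}(t_0)(hv)^k/k!$ is within $Lh^\beta$ of the
corresponding entry of $A(t_0+hv)$. Since $|A|_\infty\le a$, the polynomial
$Q=\frac a{a+Lh^\beta}Q_0$ satisfies
\begin{equation}\label{Q}
|Q(v)|_\infty\le a,\qquad|A(t_0+hv)-Q(v)|_\infty\le2Lh^\beta,\qquad|v|\le1.
\end{equation}
Write $Q=\sum_iS_ip_i$ with $S_i=\int Kp_iQ$, and from now on let
$S=\Diag[S_0,\dots,S_\ell]$. Then $|S_i|_\infty\le a\sqrt\mu\le Ra$, so
$S\in\DD$. Each $S_i$ is a linear combination of
$A(t_0),\dots,A^{(\ell)}(t_0)$, so $\rank S\le s$. We shall show that with
probability at least $1-e^{-\eta}$,
\begin{equation}\label{claim}
\|\hat S^h-S\|_2\le(\ell+1)m\delta .
\end{equation}
We may assume that $m\gamma\Phi/\sqrt h\le1$. Otherwise
$\delta\ge m\varepsilon\ge144Ra$, and \eqref{claim} holds because $\DD$ has
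Frobenius diameter at most $2mRa\sqrt{\ell+1}$.

\medskip\noindent\emph{Step 2: design and residuals.}
Put $v=(\tau-t_0)/h$, $w=K(v)/h$, and
\[
V=\sqrt w\,\Diag[p_0(v)X,\dots,p_\ell(v)X],\qquad
\zeta=\sqrt w\,\big(Y-\langle Q(v),X\rangle\big).
\]
Let $V_j,\zeta_j$ be the same functions of $Z_j$. For block diagonal $\Delta$,
\[
F(S+\Delta)=\frac1n\sum_{j=1}^n\big(\zeta_j-\langle\Delta,V_j\rangle\big)^2
+\varepsilon\|S+\Delta\|_1 .
\]
The window lies in $[0,1]$, so $\EE[wf(v)]=\int Kf$ for continuous $f$.
Orthonormality of the $p_i$, together with \eqref{basis}, \eqref{R} and
\eqref{Q}, gives
\begin{equation}\label{moments}
\EE\langle\Delta,V\rangle^2=\frac{\|\Delta\|_2^2}{m^2},\qquad
\EE V^2=\frac Im,\qquad\|V\|\le\frac\Phi{\sqrt h},\qquad|\zeta|\le b .
\end{equation}
In particular, Lemma \ref{lem:matrix} applies to $V$. By \eqref{basis} and
\eqref{Q}, the conditional mean
$\EE(\zeta\mid\tau,X)=\sqrt w\,\langle A(\tau)-Q(v),X\rangle$ has second moment
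at most $\mu(2Lh^\beta)^2$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{bias}
\EE\big[\zeta\langle\Delta,V\rangle\big]\le2RLh^\beta\,\|\Delta\|_2/m .
\end{equation}

\medskip\noindent\emph{Step 3: reduction to one sphere.}
Let $\Theta$ be the compact set of block diagonal $\Delta\in\HH_d$ with
\[
\|\Delta\|_2=m\delta,\qquad|\Delta|_\infty\le2Ra/(\ell+1).
\]
Suppose that \eqref{claim} fails. Then
$\kappa=m\delta/\|\hat S^h-S\|_2<1/(\ell+1)$, so $\Delta=\kappa(\hat S^h-S)$
belongs to $\Theta$. Since $F$ is convex and $F(\hat S^h)\le F(S)$, we have
$F(S+\Delta)\le F(S)$. Thus we may assume that $\Theta$ is nonempty, and it
suffices to show that the event
\[
\mathcal E=\Big\{\max_{\Delta\in\Theta}\big(F(S)-F(S+\Delta)\big)\ge0\Big\}
\]
has probability at most $e^{-\eta}$.

\medskip\noindent\emph{Step 4: the Chernoff bound.}
Let $\lambda=1/(18b^2)$. For $\Delta\in\Theta$ write
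$x_\Delta=\langle\Delta,V\rangle$ and
\[
g_\Delta(Z)=\lambda\big(2\zeta x_\Delta-x_\Delta^2\big),\qquad
u_\Delta(Z)=4\lambda b\,x_\Delta,\qquad
c_\Delta=n\lambda\varepsilon\big(\|S\|_1-\|S+\Delta\|_1\big).
\]
Then $n\lambda(F(S)-F(S+\Delta))=c_\Delta+\sum_jg_\Delta(Z_j)$. By \eqref{basis},
$|x_\Delta|\le(\ell+1)\sqrt2\,|\Delta|_\infty\Phi/\sqrt h\le b$. Therefore
\[
|g_\Delta|\le3\lambda b|x_\Delta|\le\tfrac16,\qquad
|g_\Delta-g_{\Delta'}|
=\lambda\,|2\zeta-x_\Delta-x_{\Delta'}|\,|x_\Delta-x_{\Delta'}|
\le|u_\Delta-u_{\Delta'}|,
\]
and Lemma \ref{lem:key} applies. We bound the two terms on its right hand side.

For the first, use $e^y\le1+y+y^2$ for $|y|\le1$, then \eqref{moments} and
\eqref{bias}:
\[
\log\EE e^{g_\Delta}\le\EE g_\Delta+\EE g_\Delta^2
\le\lambda\big(4RLh^\beta\delta-\delta^2\big)+9\lambda^2b^2\delta^2
=\lambda\delta\big(4RLh^\beta-\delta/2\big).
\]
For the second, use \eqref{nuclear} and
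$\langle\Delta,\Xi\rangle\le\|\Xi\|\,\|\Delta\|_1$, then
$\varepsilon\ge48b\gamma$ and $\|\Delta\|_1\le\sqrt d\,m\delta$:
\begin{align*}
c_\Delta+4\sum_{j=1}^n\sigma_ju_\Delta(Z_j)
&\le n\lambda\Big(3\varepsilon\sqrt s\,m\delta
+\big(16b\|\Xi\|-\varepsilon\big)\|\Delta\|_1\Big)\\
&\le n\lambda m\delta\Big(3\varepsilon\sqrt s
+16b\sqrt d\,\big(\|\Xi\|-3\gamma\big)_+\Big).
\end{align*}
The last expression does not depend on $\Delta$. By Lemma \ref{lem:matrix}, its
mean is at most $4n\lambda m\delta\varepsilon\sqrt s$. Markov's inequality,
Lemma \ref{lem:key} and the choice of $\delta$ now give
\[
\log\PP(\mathcal E)
\le n\lambda\delta\big(4RLh^\beta+4m\varepsilon\sqrt s-\delta/2\big)
=-3n\lambda\delta b\sqrt{\eta/n}\le-18\lambda b^2\eta=-\eta .
\]
This proves \eqref{claim}. By the Cauchy--Schwarz inequality and \eqref{Q}, it
follows that with probability at least $1-e^{-\eta}$,
\begin{equation}\label{general}
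\sup_{|t-t_0|\le h}\frac1m\big\|\hat S^h(t)-A(t)\big\|_2
\le(\ell+1)\Lambda\delta+2Lh^\beta .
\end{equation}

\medskip\noindent\emph{Step 5: the rate.}
Take $h$ and $\varepsilon$ from \eqref{tuning}, and $\eta=mr\log n$. The
condition $\varepsilon\ge48b\gamma$ reads
$D\bar\ell\sqrt{\log2m}\ge144R\sqrt{\log2d}$. It holds because
$\log2d\le(\ell+1)\log2m\le2\bar\ell^{\,2}\log2m$, $R\le e\sqrt\mu$ and
$144\sqrt2\,e<600$.

Let $\lesssim$ and $\asymp$ hide constants of the kind allowed in the theorem,
and put $\rho=mr\log n/n$. Since $0<\beta\le\ell+1$, these constants can be
taken uniform in $\beta$. We have $h\asymp\rho^{1/(2\beta+1)}$. As $h\le1$, this
forces $m\lesssim n$, and so $\log2m\lesssim\log n$. Consequently
\begin{equation}\label{delta}
\delta^2\lesssim h^{2\beta}+\frac{mr\log2m+\eta}{nh}
\lesssim h^{2\beta}+\frac\rho h\lesssim\rho^{\frac{2\beta}{2\beta+1}} .
\end{equation}
Since $\Lambda\lesssim1$, the bound \eqref{general} gives \eqref{mainbound}.
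\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}\label{sec:proofglobal}

\begin{proof}
We have $\hat h_n/2\le h\le\hat h_n$. Hence $h\asymp\rho^{1/(2\beta+1)}$ and
$M\lesssim n$. The condition $\varepsilon\ge48b\gamma$ holds as in Step 5. Apply
\eqref{general} on each of the $M/2$ windows with $\eta=mr\log n+\log M$. The
total probability of failure is at most $n^{-mr}$, and \eqref{delta} remains
valid because $\eta\lesssim mr\log n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:proofkey}

\begin{proof}
Let $n=1$, and omit the argument $Z$. Adding a constant to $c$ changes both
sides equally, so assume that $\max_\theta c_\theta=c_{\theta_0}=0$. Put
\[
W=\max_\theta\{c_\theta+g_\theta-g_{\theta_0}\},\qquad
W_\pm=\max_\theta\{c_\theta\pm(u_\theta-u_{\theta_0})\}.
\]
Taking $\theta=\theta_0$ shows that all three are nonnegative. By the hypothesis
on increments,
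\[
W\le\max(W_+,W_-)\le W_++W_-
=2\,\EE_\sigma\max_\theta\{c_\theta+\sigma u_\theta\}.
\]
Next, $g_{\theta_0}+W\le1/3$ and $\psi\ge-1/3$, so
$e^{g_{\theta_0}+W}\le e^{2/3}e^\psi\le2e^\psi$. The inequality
$e^{x+y}\le e^x+ye^{x+y}$ therefore gives
$\EE e^{g_{\theta_0}+W}\le e^\psi(1+2\EE W)$. Taking logarithms,
\begin{align*}
\log\EE\exp\max_\theta\{c_\theta+g_\theta\}\le\psi+2\EE W
&\le\psi+\EE\max_\theta\{4c_\theta+4\sigma u_\theta\}\\
&\le\psi+\EE\max_\theta\{c_\theta+4\sigma u_\theta\},
\end{align*}
where the last step uses $c\le0$. This proves the case $n=1$ for every $c$.

Let $n>1$. Write $\EE'$ for expectation over $Z_1,\dots,Z_{n-1}$ and $\EE_n$ for
expectation over $(Z_n,\sigma_n)$. Put
\[
H=\max_\theta\Big\{c_\theta+\sum_{j<n}g_\theta(Z_j)
+4\sigma_nu_\theta(Z_n)\Big\},\qquad G=\log\EE'e^H .
\]
Fix $Z_1,\dots,Z_{n-1}$, apply the case $n=1$ with the offset
$c_\theta+\sum_{j<n}g_\theta(Z_j)$, and then take $\EE'$. This gives the first
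inequality in
\[
\log\EE\exp\max_\theta\Big\{c_\theta+\sum_{j\le n}g_\theta(Z_j)\Big\}
\le\psi+\log\EE'e^{\EE_nH}\le\psi+\EE_nG .
\]
The second follows from Jensen's inequality, since
$\EE'e^{\EE_n(H-G)}\le\EE_n\EE'e^{H-G}=1$. Finally, fix $(Z_n,\sigma_n)$ and
bound $G$ by the case $n-1$ with the offset $c_\theta+4\sigma_nu_\theta(Z_n)$.
Taking $\EE_n$ completes the induction.
\end{proof}

\begin{remark}\label{rem:credit}
For $c=0$, Lemma \ref{lem:key} is a deviation inequality of Talagrand's type
\cite{Tal,Bou}, with a multiple of the Rademacher average in place of the mean
of the supremum. Its Gaussian counterpart is due to Vitale \cite{Vitale}, and
\cite[Proposition 3.1]{KRV} is a related bound for quadratic offsets.
Tensorizing an exponential inequality in one variable is the method of Maurey
\cite{Maurey}, applied to suprema by Samson \cite{Samson}. Absorbing the other
coordinates into an offset is familiar from proofs of the contraction principle
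\cite{LT,MZ}. We are not aware of an earlier appearance of the argument above,
which treats concentration, symmetrization and contraction in one step.
\end{remark}

\subsection{Proof of Lemma \ref{lem:matrix}}\label{sec:proofmatrix}

\begin{proof}
We follow \cite{AW}. Put $q=m\gamma$, so that $\|qV\|\le1$ and
$nq^2/m=nq\gamma=\log2d$. Since $\cosh y\le1+y^2$ for $|y|\le1$, we have
$\EE e^{q\sigma V}=\EE\cosh(qV)\preceq(1+q^2/m)I$. By \eqref{GT},
$\EE\tr e^{B+q\sigma V}\le e^{q^2/m}\tr e^B$ for every fixed $B\in\HH_d$. Using
this $n$ times, and the symmetry of $\Xi$,
\[
\EE e^{nq\|\Xi\|}\le2\,\EE\tr e^{nq\Xi}\le2d\,e^{nq^2/m}=(2d)^2 .
\]
As $y_+\le e^{nqy}/(nq)$ for all real $y$,
\[
\EE\big(\|\Xi\|-3\gamma\big)_+\le\frac{(2d)^2e^{-3nq\gamma}}{nq}
=\frac\gamma{2d\log2d}\le\frac\gamma d .\qedhere
\]
\end{proof}

\section{Appendix: A Bound on the Orthonormal Polynomials}

We bound $\Lambda$ in terms of $\Phi$, $\ell$ and $\mu$. This is used only to
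identify the parameters on which the constant in Theorem \ref{thm:main} depends.

Fix $i\le\ell$ and let $J=\{v\in[-1,1]:p_i(v)^2\le2/\mu\}$. Since
$\int Kp_i^2=1$, Markov's inequality gives $\int_JK\ge\mu/2$. Since
$K\le\mu\Phi^2$, the set $J$ has Lebesgue measure at least $1/(2\Phi^2)$. Put
$\omega=1/(4(\ell+1)\Phi^2)$. Then $\ell$ intervals of length $2\omega$ cannot
cover $J$, so we can choose, one after another, $\ell+1$ points of $J$ at mutual
distances at least $\omega$. Lagrange interpolation at these points gives
$|p_i|\le(\ell+1)\sqrt{2/\mu}\,(2/\omega)^\ell$ on $[-1,1]$. Hence
\[
\Lambda\le(\ell+1)^{3/2}\sqrt{2/\mu}\;\big(8(\ell+1)\Phi^2\big)^\ell .
\]

\end{document}
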